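# The Price of Oblivious Forgetting in Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The NORMA algorithm of Kivinen, Smola, and Williamson follows a moving target by discounting old examples on a preset schedule. Its known mistake bound has an extra term that penalizes abrupt movement. We determine how far this bound can be improved, in the worst case over kernels, for hypotheses without an offset and data separated by the moving target. With unit margin and kernel bound, we find the exact order of the number of mistakes of optimally scheduled NORMA for every bound $B\ge2$ on the target norm. The extra term can be reduced, but it cannot be removed.**

**We then consider all oblivious rules, in which the coefficient of an example depends only on the trial indices, its label, and the prediction made on it. Suppose such a rule makes at most $A_0B^2+A_1BD_1$ mistakes in $m$ trials, for all norms $B$ and path lengths $D_1$. For $A_0\ge\ln^2(5m)$ and $m/A_0\to\infty$, the smallest achievable $A_1$ is $(2/\pi^2+o(1))\ln^2(m/A_0)$. If the weights are nonnegative and do not increase with age, the lower bound holds up to a factor $1-3/B^2$ even when a fixed $B\ge4$ is known in advance.**

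***Index Terms*—Large margin classifiers, lower bounds, mistake bounds, reproducing kernel Hilbert spaces, tracking, weight decay.**

## I. Introduction

Weight decay is the simplest way to make an online kernel algorithm forget. In NORMA [1], each trial shrinks all existing coefficients by a preset factor and may add one new term. No norm is ever computed or constrained. This paper asks what that simplicity costs when the target moves.

### A. Questions About Forgetting

Let $k(x,x)\le1$, and suppose that $m$ examples are classified with margin 1 by a moving target of norm at most $B$. Let $D_1$ bound the sum of the target's step lengths and $D_2$ the sum of their squares. By [1, Th. 3], suitably tuned NORMA makes at most

$$B^2+BD_1+B\sqrt{mD_2}\tag{1}$$

mistakes. The authors of [1] would have preferred a constant cost per unit of movement. They ascribe the need for $D_2$ to technical reasons and suggest that the bound is loose for switching targets. This raises two questions.

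First, what is the true bound for NORMA? We show that for $B\ge2$, under the best learning rates, regularization parameters, margins, and truncation schedule, it has order

$$\Phi:=\min\Big\{m,\ B^2+\min\big\{D_1^2,\ (mB^2D_1^2)^{1/3},\ B\sqrt{mD_2}\big\}\Big\}.\tag{2}$$

Second, could another loss function or another forgetting profile give a constant cost per unit of movement? Our main result is that no oblivious rule achieves this uniformly in $B$. The cost is at least of order $\ln^2m$. Logarithmic forgetting attains our lower bound, including the leading constant.

### B. Related Work

Projecting the hypothesis onto a ball of radius $B$ gives $O(B^2+BD_1)$ mistakes [2], [3]. A weighted majority vote [4] over the radii $2^j$ gives this bound for all $B$ at once. The Shifting Perceptron [5] ties its decay to the number of mistakes. These methods all let the data control the forgetting, and our results separate the first two from every oblivious rule.

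Kernels on the time axis were used for tracking by Herbster, Pasteris, and Tse [6] and by Jacobsen *et al.* [7]. The latter use a spectral density close to $1/|\theta|$ and incur a factor $O((\ln m\ln\ln m)^2)$ in the squared norm of the comparator, without knowing $m$. Our logarithmic upper bound applies their idea, with a kernel chosen to give the exact constant. Our main contribution is the lower bounds.

Dynamic regret lower bounds are known for a family of follow-the-regularized-leader methods [8] and for adaptation to squared path length [9]. They concern linear losses and do not bound mistakes on separable data.

Forster *et al.* [10] showed that thresholds on $m$ points have optimal embedding margin asymptotic to $\pi/(2\ln m)$. This is related to the classical use of the Hilbert matrix for triangular truncation [11], and Lemma 7 uses a variant of that matrix. A margin bound of this kind only limits one way of analyzing an algorithm. It does not force mistakes: the ordinary Perceptron handles a single switch with $O(B^2)$ mistakes for every $m$.

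We borrow the word *oblivious* from optimization [12]. Our proofs also use the chain and antichain argument associated with Erdős and Szekeres [13] and the potential argument of Blackwell [14].

### C. Outline of the Paper

Section II defines oblivious rules and reduces lower bounds to a geometric problem. Section III treats NORMA, and Section IV treats general rules. Section V discusses the limitations. The longer proofs are in the appendices.

## II. Oblivious Rules in Hilbert Space

### A. Definitions

Let $\mathcal H$ be a reproducing kernel Hilbert space with kernel $k$. Let $S=((x_t,y_t))_{t=1}^m$ satisfy $y_t=\pm1$ and $k(x_t,x_t)\le1$. Trial $t$ is a *mistake* if $y_tf_t(x_t)\le0$. We write $\sigma_t$ for the indicator of this event and $M=\sum_t\sigma_t$. As in [1, Sec. IV], hypotheses have no offset.

The class $\mathcal G(B,D_1,D_2)$ consists of the sequences $\mathbf g=(g_1,\dots,g_m)$ with

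$$\|g_t\|\le B,\qquad \sum_{t<m}\|g_{t+1}-g_t\|\le D_1,\qquad \sum_{t<m}\|g_{t+1}-g_t\|^2\le D_2 .$$

The soft margin loss of $\mathbf g$ is $L_{\rm cum}[\mathbf g,S]=\sum_t\max(0,1-y_tg_t(x_t))$. Other kernel bounds and margins reduce to these by scaling.

For an algorithm $\mathcal A$, let $M^*(\mathcal A;B,D_1,D_2)$ be the largest value of $M$ over all kernels and all $S$ on which some $\mathbf g\in\mathcal G(B,D_1,D_2)$ has zero loss.

We call $\mathcal A$ *oblivious* if

$$f_t=\sum_{i<t}a_{t,i}\big(f_i(x_i),y_i\big)\,k(x_i,\cdot)\tag{3}$$

for arbitrary real functions $a_{t,i}$ chosen before the data are seen. They may depend on $m$. The *array* of the rule is $h(t,i):=a_{t,i}(0,1)$. The rule is *monotone* if $0\le h(t,i)\le h(t,i')$ whenever $i<i'<t$.

For example, NORMA with the soft margin loss has

$$a_{t,i}(p,y)=\eta_i\,y\,\mathbf 1[yp\le\rho_i]\ \mathbf 1[i\ge t-s_t]\prod_{i<j<t}(1-\eta_j\lambda_j).\tag{4}$$

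A *schedule* consists of learning rates $\eta_t>0$, regularization parameters $0\le\lambda_t<1/\eta_t$, margins $\rho_t\ge0$, and expansion sizes $s_t$ with $t-s_t$ nondecreasing. The form (3) also covers other losses, such as the logistic and squared losses, as well as preset momentum and arbitrary windows.

### B. Null Sequences

Let $T\subseteq\{1,\dots,m\}$. Euclidean vectors $(z_t)_{t\in T}$ of norm at most 1 form a *null sequence* for $h$ if

$$\sum_{i\in T,\ i<t}h(t,i)\langle z_i,z_t\rangle=0\qquad\text{for all }t\in T.\tag{5}$$

Null sequences on disjoint sets of trials can be merged by placing them in orthogonal subspaces.

*Proposition 1:* Let $(z_t)_{t\in T}$ be null for the array of an oblivious rule $\mathcal A$. If some $\mathbf g\in\mathcal G(\sqrt{B^2-1},D_1,D_2)$ has $\langle g_t,z_t\rangle\ge1$ for all $t\in T$, then $M^*(\mathcal A;B,D_1,D_2)\ge|T|$.

*Proof:* Use the linear kernel and a unit vector $e_0$ orthogonal to all $z_t$ and $g_t$. Present $(z_t,1)$ for $t\in T$ and $(e_0,1)$ otherwise. By induction, (3) and (5) give $f_t(x_t)=0$ on $T$. The targets $g_t+e_0$ have zero loss. ∎

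If $a_{t,i}(0,-1)=-a_{t,i}(0,1)$, as in (4), any $(z_t,1)$ can be replaced by $(-z_t,-1)$. For such rules, predicting a default label at ties does not avoid the mistakes.

## III. Mistake Bounds for Weight Decay

In the following theorem, the schedule may depend on all of $m$, $B$, $D_1$, and $D_2$.

*Theorem 2:* There are absolute constants $c_1,c_2>0$ such that, for all $m\ge1$, $B\ge2$, and $D_1,D_2\ge0$,

$$c_1\Phi\le\min_{\text{schedules}}M^*(\mathrm{NORMA};B,D_1,D_2)\le c_2\Phi,$$

where $\Phi$ is given by (2). The upper bound is attained with constant $\eta$ and $\lambda$, zero margin, and no truncation.

The proof is in Appendix A.

As an illustration, fix $B$ and let $D_1=\sqrt m$. A target moving at constant speed has $D_2\approx1$ and causes $\Theta(m^{1/2})$ mistakes in the worst case. If $D_2=\sqrt m$, which permits $\sqrt m$ jumps of unit size, then (1) gives $O(m^{3/4})$, while the true order is $m^{2/3}$. Thus (1) is loose for abrupt movement, as suspected in [1], but the dependence on $D_2$ is real. Projection gives $O(m^{1/2})$ in both cases.

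The theorem also shows that positive margins and time-varying parameters improve the worst case by at most a constant factor.

## IV. Mistake Bounds for General Oblivious Rules

### A. Preview

We now study guarantees of the form

$$M^*(\mathcal A;B,D_1,\infty)\le A_0B^2+A_1BD_1\qquad\text{for all }D_1\ge0.\tag{6}$$

Here $A_0$ measures the loss relative to the Perceptron bound on a stationary target, and $A_1$ is the cost of movement. Since $A_0=m$ makes (6) trivial, the two coefficients have to be considered together.

### B. Logarithmic Forgetting

For an integer $\tau\ge1$, replace the geometric weights of NORMA by

$$\beta_d=\sum_{j\ge d}\frac{e^{-(j+1/2)/\tau}}{j+1/2},\qquad f_t=\sum_{i<t}\beta_{t-i}\,\sigma_iy_i\,k(x_i,\cdot).\tag{7}$$

This rule is oblivious and monotone. Its weights are $\ln(\tau/d)+O(1)$ for $1\le d\le\tau$ and decay exponentially afterwards.

*Theorem 3:* If some $\mathbf g\in\mathcal G(B,D_1,\infty)$ has $L_{\rm cum}[\mathbf g,S]\le K$, then rule (7) makes $M\le K+C+\sqrt{KC}$ mistakes, where

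$$C=\frac2{\pi^2}B(D_1+2B)\ln^2(5\tau)+\frac{mB^2}{\tau}\ln(5\tau).$$

The proof is in Appendix B. With $\tau=m$, the rule needs no knowledge of $K$, $B$, or $D_1$.

### C. The Lower Bound

*Theorem 4:* Let $\delta>0$ and $A_0\ge1$, and let $\mathcal A$ be oblivious.

a) If (6) holds for every $B\ge4$ and $m/A_0\ge m_0(\delta)$, then

$$A_1\ge\Big(\frac2{\pi^2}-\delta\Big)\ln^2\frac m{A_0}.$$

b) If $\mathcal A$ is monotone, (6) holds for a single $B\ge4$, and $m/A_0\ge m_0(\delta,B)$, then

$$A_1\ge\Big(\frac2{\pi^2}\Big(1-\frac3{B^2}\Big)-\delta\Big)\ln^2\frac m{A_0}.$$

The proof, in Appendix C, has three steps.

1. Unless the rule already fails on a stationary target, its array is bounded and satisfies a positivity condition on a large set of trials, after its rows are rescaled.
2. On such a set, we place examples at all time scales around each switch of the target, so that the rule's margins sum to zero.
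3. One further coordinate, along which the hypothesis has been made large, transfers margin between trials until every margin is zero.

*Corollary 5:* Let $A_0\ge\ln^2(5m)$ and $m/A_0\to\infty$. The smallest $A_1$ for which some oblivious rule satisfies (6) for all $B$ is $(2/\pi^2+o(1))\ln^2(m/A_0)$.

*Proof:* The lower bound is Theorem 4a). For the upper bound, put $x=m/A_0$ and apply Theorem 3 with $K=0$ and $\tau=\lceil x\ln^2x\rceil\le m$. The coefficient of $B^2$ is at most $(4/\pi^2+o(1))A_0$, and $\ln(5\tau)\sim\ln x$. ∎

## V. Discussion

The analysis of NORMA in [1] can be improved polynomially for abruptly moving targets, and Theorem 2 gives the limit of that improvement. The remaining polynomial cost comes from the form of the weights, since logarithmic forgetting reduces it to $\ln^2m$. For bounds uniform in the target norm, any further reduction requires a rule that is not oblivious.

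Our constructions use the linear kernel in a dimension that may grow with $m$. They do not address a fixed low-dimensional problem or randomly drawn data, so they are consistent with the benefit of a positive margin observed in [1]. The thresholds $m_0$ produced by our proof are very large. We do not know whether Theorem 4b) holds without monotonicity.

## Appendix A: Proof of Theorem 2

### A. Upper Bound

Take $\rho=0$, $\eta=1$, and $\lambda\in[0,1)$, and write $z_t=y_tk(x_t,\cdot)$. Then $f_{t+1}=(1-\lambda)f_t+\sigma_tz_t$ and $\sigma_t\langle f_t,z_t\rangle\le0$, so

$$\|f_{t+1}\|^2\le(1-\lambda)\|f_t\|^2+\sigma_t.$$

Hence $\|f_t\|^2\le\min(M,1/\lambda)$ and $\lambda\sum_{t\le m}\|f_t\|^2\le M$. For a target with zero loss, summation by parts and Cauchy–Schwarz give

$$\begin{aligned}M&\le\sum_t\langle g_t,f_{t+1}-f_t+\lambda f_t\rangle\\&\le B\|f_{m+1}\|+\lambda B\sum_{t\le m}\|f_t\|+\sum_{t<m}\|g_{t+1}-g_t\|\,\|f_{t+1}\|\\&\le B(1+\sqrt{\lambda m})\sqrt M+\min\big\{D_1\sqrt M,\ D_1/\sqrt\lambda,\ \sqrt{D_2M/\lambda}\big\}.\end{aligned}$$

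Therefore $M=O(B^2+\lambda mB^2+\min\{D_1^2,D_1/\sqrt\lambda,D_2/\lambda\})$.

The choices $\lambda=0$, $\lambda=(D_1/(mB^2))^{2/3}$, and $\lambda=\sqrt{D_2/m}/B$ give the three inner terms of (2). If one of these values is at least 1, the corresponding term is at least $m$ and the bound is trivial. If $D_1D_2=0$, the target is stationary and $\lambda=0$ suffices.

### B. Two Null Sequences

By (4), the array of any schedule has the form $h(t,i)=p_tw_i\mathbf 1[i\ge t-s_t]$ with $p_t,w_i>0$. For $i<t$, write $i\prec t$ if $i<t-s_t$ or $w_t\ge4w_i$. A *chain* is a sequence $t_1\prec t_2\prec\cdots$. An *antichain* is a set containing no related pair. Transitivity is not needed.

*Chains.* Every chain carries a null sequence with a stationary target of squared norm 3.

To see this, put $z_t=(e+\sqrt2v_t)/\sqrt3$, where $e$ is a unit vector and each $v_t$ is a unit vector in a plane orthogonal to $e$. At a trial $t$ of the chain, the earlier members that survive truncation form a final segment of the earlier members. Since $t-s_t$ is nondecreasing, their weights grow by a factor of at least 4 at each step. If $w^*$ is the last of these weights, then sums over the survivors satisfy

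$$\sum w_i\le\tfrac43w^*\le2\Big\|\sum w_iv_i\Big\|.$$

We can thus choose $v_t$ with $\sum w_i+2\langle\sum w_iv_i,v_t\rangle=0$, which is (5). If there are no survivors, any $v_t$ works. The target is $\sqrt3e$.

*Antichains.* Let an antichain have $P\ge1$ members, and let $n=1$ or $n\le P/2$. Then $n$ of its members carry a null sequence with a target in $\mathcal G(1,12\sqrt n,288n/P)$.

The case $n=1$ is trivial. Otherwise choose $t_1<\dots<t_n$ whose consecutive ranks in the antichain differ by

$$d_j=\Big\lfloor \frac P{2\sqrt{nj}}\Big\rfloor\ge\frac P{4\sqrt{nj}}.$$

This is possible because $\sum_{j<n}d_j<P$. In the plane, start with any unit vector $z_{t_1}$. Put $F_j=\sum_{l\le j}w_{t_l}z_{t_l}$, and let $z_{t_{j+1}}$ be $F_j/\|F_j\|$ rotated by $+\pi/2$. No member of an antichain has been truncated at the time of another, so the sequence is null.

We have $\|F_j\|^2=\sum_{l\le j}w_{t_l}^2\ge jw_{t_j}^2/16$. For $j\ge2$, the acute angle between $F_{j-1}$ and $F_j$ therefore has sine at most $4/\sqrt j$. It follows that $\|z_{t_{j+1}}-z_{t_j}\|\le6/\sqrt j$, which also holds for $j=1$.

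Set $g_{t_j}=z_{t_j}$, interpolate linearly, and keep the target constant outside $[t_1,t_n]$. The steps sum to at most $12\sqrt n$. Their squares sum to at most $\sum_j36/(jd_j)\le288n/P$.

### C. Lower Bound

Orthonormal vectors are null for every array. With their sum as target, Proposition 1 gives

$$M^*\ge\min(m,\lfloor B^2-1\rfloor)\ge\tfrac12\min(m,B^2).\tag{8}$$

Let $u=\frac1{400}\min\{m,D_1^2,(mB^2D_1^2)^{1/3},B\sqrt{mD_2}\}$. In view of (8), it suffices to prove $M^*\ge u/32$ when $u\ge B^2$. Put

$$r=\frac{u^2}{mB^2},\qquad J=\lceil r\rceil,\qquad q=\Big\lfloor\frac{B^2-1}3\Big\rfloor,\qquad d=\Big\lfloor\frac u{JB^2}\Big\rfloor .$$

Since $J\le\max(1,2r)$, we have $JB^2\le u$, and so $d\ge1$. Since $B^2/7\le q\le B^2/3$, we also have $u/(14J)\le qd\le u/(3J)$.

Take $2J$ consecutive intervals of $N=\lfloor m/(2J)\rfloor\ge m/(4J)$ trials each. In every second interval we build a null sequence of at least $u/(32J)$ trials.

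If the interval contains $q$ disjoint chains of $d$ members, we merge their null sequences. This gives $qd$ trials with a stationary target of squared norm $3q\le B^2-1$.

Otherwise, remove a maximal family of disjoint chains of $d$ members. At least $N/2$ trials remain, and they contain no such chain. Label each remaining trial by the length of the longest remaining chain that ends at it. Trials with equal labels form an antichain, so there is an antichain of size

$$P\ge\frac N{2d}\ge\frac u{8r}\ge\frac u{8J}.$$

Use it with $n=\lceil u/(32J)\rceil$. This satisfies $n\le u/J$, and either $n=1$ or $n\le P/2$.

Merge the $J$ null sequences, and move the target linearly across the unused intervals. The total path length is at most

$$12\sqrt{uJ}+2JB\le14\sqrt{uJ}\le20\max\Big\{\sqrt u,\ \frac{u^{3/2}}{B\sqrt m}\Big\}\le D_1 .$$

Every antichain used has $n/P\le8r/J$. The squared steps therefore sum to at most

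$$2304r+\frac{4(J-1)B^2}N\le2305r\le D_2.$$

Proposition 1 completes the proof. ∎

## Appendix B: Proof of Theorem 3

Let $v_t=\sigma_ty_tk(x_t,\cdot)$, and extend $v_t$ and $g_t$ by zero to all integers $t$. Since $\langle f_t,v_t\rangle\le0$,

$$\sum_{t,i}\beta_{|t-i|}\langle v_t,v_i\rangle\le\beta_0M,\qquad \beta_0=\ln\coth\frac1{4\tau}\le\ln(5\tau).$$

The sequence $\beta_{|d|}$ is a weighted sum of indicators of the intervals $[-j,j]$. Its Fourier transform is therefore

$$\hat\beta(\theta)=\sum_{j\ge0}\frac{e^{-(j+1/2)/\tau}}{j+1/2}\,\frac{\sin((j+\frac12)\theta)}{\sin(\theta/2)}=\frac1{\sin(\theta/2)}\arctan\frac{\sin(\theta/2)}{\sinh(1/(2\tau))}>0.$$

The second equality follows from the power series of $\ln\frac{1+z}{1-z}$. Parseval's identity and Cauchy–Schwarz give

$$M-K\le\sum_t\langle g_t,v_t\rangle\le\sqrt{\beta_0M\mathcal E},\qquad \mathcal E=\frac1{2\pi}\int_{-\pi}^\pi\frac{\|\hat g(\theta)\|^2}{\hat\beta(\theta)}\,d\theta.\tag{9}$$

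The function $1/y-\cot y$ increases on $(0,\pi/2]$, so $1/\arctan x\le2/\pi+1/x$ for $x>0$. Using the Fourier series of $|\sin(\theta/2)|$, we get

$$\frac1{\hat\beta(\theta)}\le\frac2\pi\Big|\sin\frac\theta2\Big|+\sinh\frac1{2\tau}=\frac8{\pi^2}\sum_{d\ge1}\frac{1-\cos d\theta}{4d^2-1}+\sinh\frac1{2\tau}.$$

Consequently,

$$\mathcal E\le\frac4{\pi^2}\sum_{d\ge1}\frac{\sum_t\|g_{t+d}-g_t\|^2}{4d^2-1}+mB^2\sinh\frac1{2\tau}.$$

The extended target has path length at most $D_1+2B$. The inner sum is thus at most $2Bd(D_1+2B)$, and it is also at most $4mB^2$. Use the first bound for $d\le\tau$ and the second for $d>\tau$, together with

$$\sum_{d\le\tau}\frac d{4d^2-1}\le\frac{\ln\tau+3/2}4,\qquad\sum_{d>\tau}\frac1{4d^2-1}\le\frac1{4\tau},\qquad\frac4{\pi^2}+\sinh\frac12<1.$$

This yields $\mathcal E\le\frac2{\pi^2}B(D_1+2B)\ln(5\tau)+mB^2/\tau$. By (9), $M\le K+\sqrt{CM}$, which implies the claim. ∎

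## Appendix C: Proof of Theorem 4

### A. Reduction to Episodes

For $B\ge4$, write $\gamma=(B^2-1)^{-1/2}$, so that $\gamma^2\le1/15$ and $B\le2/\gamma$. An *episode of norm $B$* is a null sequence $(z_t)_{t\in T}$ together with targets $(g_t)_{t\in T}$ such that $\|g_t\|\le1/\gamma$ and $\langle g_t,z_t\rangle\ge1$. Its *cost* $D$ is $2/\gamma$ plus the path length of its targets. Its *rate* is $|T|/(BD)$.

Write $L=\ln m$ and $B_m=(1+m/L^3)^{1/2}$. We will prove the following.

*Claim:* Fix $B\ge4$ and $\delta>0$. For large $m$, every array on $m$ trials has an episode of norm $B$ or $B_m$ with rate at least

$$\Big(\frac2{\pi^2}\Big(1-\frac3{B^2}\Big)-\delta\Big)L^2.$$

For a monotone array, the norm can be taken to be $B$.

To deduce the theorem, take $2\lceil A_0\rceil$ disjoint intervals of a common length $m'\ge m/(8A_0)$, and apply the claim to each. At least $\lceil A_0\rceil$ of the episodes have the same norm $B'$. Merge these, holding the target constant between their trials, and let $D_1$ be the sum of their costs. Then $D_1$ bounds the total path length, and $D_1\ge A_0B'$.

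If $\varrho$ is the smallest of their rates, Proposition 1 and (6) give

$$\varrho B'D_1\le A_0B'^2+A_1B'D_1\le(A_1+1)B'D_1.$$

So $A_1\ge\varrho-1$. After adjusting $\delta$, this proves part b). Taking $B$ large in terms of $\delta$ proves part a).

From now on $B$ is fixed and $m\to\infty$. All estimates are uniform in the array.

### B. Finding a Regular Set

Let $\Lambda=\lceil128L^6\rceil$. For a symmetric matrix $\kappa$, write $\kappa(v,v')=v^\top\kappa v'$. Call a set $U$ of trials *regular* if there are real numbers $p_t$ and a symmetric matrix $\kappa$ on $U$ such that $\kappa_{ti}=p_th(t,i)$ for $i<t$, and

$$|\kappa_{ti}|\le\Lambda\ \text{ for all }t,i,\qquad\kappa(v,v)\ge\|v\|_1^2\ \text{ for all }v\ge0.\tag{10}$$

*Lemma 6:* For large $m$, every array has a regular set of size at least $m/\Lambda$ or an episode of norm $B_m$ with rate at least $L^3/4$. For monotone arrays, the same holds with $B$ in place of $B_m$.

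*Proof:* Consider first a general array. Let $\gamma_0^2=L^3/m$, and let $\mathcal W$ be the compact convex set of positive semidefinite $m\times m$ matrices with diagonal entries at most $1/2$. Suppose that some $W\in\mathcal W$ satisfies

$$\sum_{i<t}h(t,i)(\gamma_0^2+W_{ti})=0\qquad\text{for all }t.$$

Write $W$ as the Gram matrix of vectors $w_t$ orthogonal to a unit vector $e$. The vectors $z_t=\gamma_0e+w_t$ are then null on all $m$ trials. With the stationary target $e/\gamma_0$, they form the required episode.

Otherwise, strict separation gives numbers $p_t$ with the following property. If $H$ is symmetric with zero diagonal and $H_{ti}=p_th(t,i)$ for $i<t$, then

$$\gamma_0^2\,\mathbf 1^\top H\mathbf 1>\max_{W\in\mathcal W}\big(-\operatorname{tr}HW\big)=\tfrac12\min\{\operatorname{tr}\Delta:\ \Delta\ge0\text{ diagonal},\ H+\Delta\succeq0\}.$$

The equality is semidefinite duality: both programs are strictly feasible, so their optima are equal and attained [15].

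For an optimal $\Delta$, write $H+\Delta$ as the Gram matrix of vectors $\phi_t$. Then $\sum_t\|\phi_t\|^2<2\gamma_0^2\|\sum_t\phi_t\|^2$. Rescale $p$ and $\Delta$ so that the mean of the $\phi_t$ is $2v$ for a unit vector $v$. The mean of $\|\phi_t\|^2$ is now below $8L^3$.

By Cauchy–Schwarz, at least a fraction $1/(8L^3)$ of the trials have $\langle\phi_t,v\rangle\ge1$. By Markov's inequality, at most a fraction $1/(16L^3)$ have $\|\phi_t\|^2>\Lambda$. Hence at least $m/(16L^3)$ trials have both $\langle\phi_t,v\rangle\ge1$ and $\|\phi_t\|^2\le\Lambda$. Their Gram matrix satisfies (10).

Now let the array be monotone. Take $q=\lceil L^3/\gamma^2\rceil$ consecutive intervals of length $\lfloor m/q\rfloor$. In an interval with first trial $a$, call a pair $i<t$ *heavy* if $h(t,i)\ge\Lambda h(t,a)$.

If some interval has no heavy pair, dividing each row $t>a$ by $h(t,a)>0$ puts its entries on that interval in $[1,\Lambda]$. With unit diagonal, the resulting symmetric matrix satisfies (10).

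Otherwise, choose a heavy pair $(i_j,t_j)$ in each interval. For orthonormal $e,e',e_1,\dots,e_q$, put

$$z_{i_j}=\gamma(e-\xi_je'+3e_j),\qquad z_{t_j}=\gamma(e+3e'-\xi_j'e_j),$$

where $\xi_j\in[0,1]$ and $\xi'_j\in[-1,1]$ are chosen in order of time. The squared norms are at most $11\gamma^2<1$.

At trial $i_j$, the left side of (5) equals

$$\gamma^2\sum_{l<j}\big[h(i_j,i_l)(1+\xi_j\xi_l)+h(i_j,t_l)(1-3\xi_j)\big].$$

It is nonnegative at $\xi_j=0$ and, by monotonicity, nonpositive at $\xi_j=1$. So some $\xi_j$ makes it vanish.

At trial $t_j$, the term from $i_j$ is $\gamma^2h(t_j,i_j)(1-3\xi_j-3\xi'_j)$. The earlier terms have total absolute value at most $2q\,h(t_j,i_j)/\Lambda\le\gamma^2h(t_j,i_j)$. The sum is therefore nonnegative at $\xi'_j=-1$ and nonpositive at $\xi'_j=1$, and again it has a zero.

With the stationary target $e/\gamma$, this is the required episode. ∎

### C. Making the Margins Sum to Zero

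By Lemma 6, we may assume that there is a regular set $U$ with $|U|\ge m/\Lambda$. Fix $0<\epsilon<1/10$, and put

$$\omega^2=1-\gamma^2-\epsilon,\qquad n=\Big\lfloor\frac{2(1-2\gamma^2-2\epsilon)(1-5\epsilon)^2L^2}{\pi^2\gamma^2}\Big\rfloor.\tag{11}$$

*Lemma 7:* For large $m$, every $V\subseteq U$ with $|V|\ge m^{1-\epsilon}$ contains a set $T$ of $2n\Lambda$ trials with vectors $u_t=\gamma s_te+w_t$, $t\in T$, such that

1. $e$ is a unit vector, $w_t\perp e$, and $\|w_t\|=\omega$;
2. the signs $s_t=\pm1$ change at most $\Lambda$ times along $T$;
3. $\sum_{i,t\in T,\ i<t}\kappa_{ti}\langle u_i,u_t\rangle=0$.

*Proof:* Let $\alpha=m^{-(1-5\epsilon)}$. For integers $x$, define

$$P(x)=\frac\alpha{\sinh(\alpha(x+\frac12))},\qquad Q(x)=\frac\alpha{\cosh(\alpha(x+\frac12))}.$$

For integers $b,b'$, we have

$$\sum_{c\in\mathbb Z}\big[P(b-c)P(b'-c)+Q(b-c)Q(b'-c)\big]=\Pi\,\mathbf 1[b=b'],\qquad\Pi\le\pi^2+O(\alpha).\tag{12}$$

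For $b=b'$, this follows from $\sum_x(x+\frac12)^{-2}=\pi^2$ and $\sum_xQ(x)^2=O(\alpha)$. For $d=b'-b>0$, use

$$\frac1{\sinh y\sinh y'}=\frac{\coth y-\coth y'}{\sinh(y'-y)},\qquad\frac1{\cosh y\cosh y'}=\frac{\tanh y'-\tanh y}{\sinh(y'-y)}.$$

The two sums telescope to $-2d\alpha^2/\sinh(\alpha d)$ and $2d\alpha^2/\sinh(\alpha d)$, respectively.

We also have $\sum_xP(x)=0$, $\sum_x|xP(x)|=O(1/\alpha)$, and

$$Z:=\sum_x|P(x)|\ge2\int_{\alpha/2}^\infty\frac{dy}{\sinh y}\ge2(1-5\epsilon)L.$$

*Blocks.* In the ordered set $V$, take $\Lambda$ consecutive segments. Each consists of $N=\lfloor m^{1-3\epsilon}\rfloor$ consecutive blocks of $\lceil m^\epsilon\rceil$ trials. Let $\mu_{j,b}$ be the uniform probability vector on block $b$ of segment $j$, and define

$$\bar\kappa_j=\frac1N\sum_{b=1}^N\kappa(\mu_{j,b},\mu_{j,b})\ge1,\qquad\nu_{j,c}=\frac1Z\sum_{b=1}^NP(b-c)\mu_{j,b}.$$

Multiply (12) by $\kappa(\mu_{j,b},\mu_{j,b'})$ and sum over $b,b'$. By (10), the contribution of $Q$ is nonnegative for every $c$. So is that of $P$ for $c\notin\{1,\dots,N\}$, since $\nu_{j,c}$ then has only one sign. For $c$ uniform on $\{1,\dots,N\}$, it follows that

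$$\mathrm E_c\,\kappa(\nu_{j,c},\nu_{j,c})\le\Pi\bar\kappa_j/Z^2.\tag{13}$$

Since $\sum_xP(x)=0$, we also have

$$\|\mathrm E_c\,\nu_{j,c}\|_1\le\frac1{NZ}\sum_{b=1}^N\sum_{c\notin[1,N]}|P(b-c)|\le\zeta,\qquad\zeta:=\frac{\sum_x|xP(x)|}{NZ}=O(m^{-2\epsilon}).\tag{14}$$

*Sampling.* Choose independent uniform centers $c_j\in\{1,\dots,N\}$. In segment $j$, make $n$ independent draws as follows.

Choose an offset $x$ with probability $|P(x)|/Z$. If $c_j+x\notin[1,N]$, the draw is lost. Otherwise pick two independent uniform trials from block $c_j+x$. Give them the vectors $\gamma se+\omega e''$ and $\gamma se-\omega e''$, where $s=(-1)^j\operatorname{sgn}P(x)$ and $e''$ is a unit vector orthogonal to all used so far. The signs can change only at the $\Lambda$ centers.

Let $Y$ be the sum, over all unordered pairs of picks, of the entry of $\kappa$ at their trials times the inner product of their vectors. There are three kinds of terms.

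- A draw is lost with probability at most $\zeta$ and lands in each block with probability at most $1/N$. Its own two picks therefore contribute at most $-(\omega^2-\gamma^2)(\bar\kappa_j-\Lambda\zeta)$ in expectation.
- Two draws in the same segment contribute at most $4\gamma^2\Pi\bar\kappa_j/Z^2$ in expectation, by (13).
- Two draws in different segments contribute at most $4\gamma^2\Lambda\zeta^2$ in expectation, by (14).

Both $n$ and $\Lambda$ are bounded by powers of $L$. Using (11), we obtain

$$\mathrm EY\le n\Big(\frac{2n\gamma^2\Pi}{Z^2}-(\omega^2-\gamma^2)\Big)\sum_j\bar\kappa_j+o(1)\le-\frac{\epsilon n\Lambda}2+o(1).$$

The probability that a draw is lost or that two picks coincide is at most $L^{O(1)}m^{-\epsilon}$, while $|Y|\le L^{O(1)}$ always. Hence some outcome has $2n\Lambda$ distinct trials and $Y<0$. Fix such an outcome.

*Reaching zero.* Replace each $w_t$ by $w_t\cos\theta+\omega e'\sin\theta$, where $e'$ is a new orthogonal unit vector. At $\theta=\pi/2$,

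$$\langle u_i,u_t\rangle=(\omega^2-\gamma^2)+2\gamma^2\mathbf 1[s_i=s_t].$$

Apply (10) to the indicators of $T$ and of its two sign classes. This gives $2Y\ge(\omega^2-\gamma^2)|T|^2-\Lambda|T|\ge0$, since $\omega^2-\gamma^2>1/2$ and $|T|\ge2\Lambda$. By continuity, $Y=0$ for some $\theta$. ∎

### D. Making Every Margin Zero

We call the output of Lemma 7 a *pattern*. It remains to turn many patterns into one null sequence. Put

$$\Gamma=\Lambda(2n\Lambda)^2,\qquad R=32\Lambda^2\Gamma^2.$$

Both are bounded by powers of $L$.

*Preparing one direction.* Take $q=2\Lambda$ consecutive parts of $U$, each of size $\lfloor|U|/q\rfloor$, with uniform probability vectors $\mu_1,\dots,\mu_q$. By (10), $\sum_{j,j'}\kappa(\mu_j,\mu_{j'})\ge q^2$. The terms with $j=j'$ total at most $q\Lambda=q^2/2$. So $\kappa(\mu_j,\mu_{j'})\ge1/2$ for some $j<j'$.

Let $I$ consist of the $(12R)^2$ trials $i$ of part $j$ with the largest values of $(\kappa\mu_{j'})_i$. The quantity $|I|^{-1}\sum_{i\in I}\kappa_{ti}$ is at most $\Lambda$, and its mean over part $j'$ is at least $1/2$. It is therefore at least $1/4$ on a set $V$ containing at least a fraction $1/(4\Lambda)$ of that part. Thus

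$$F(t):=\frac1{12R}\sum_{i\in I}\kappa_{ti}\ge3R\qquad(t\in V).$$

In particular, $p_t\ne0$ on $V$, so at these trials it suffices to check (5) with $\kappa$ in place of $h$.

Give the trials of $I$ orthonormal vectors $z_i$ and targets $g_i=z_i$. They satisfy (5). Let $e_*=\frac1{12R}\sum_{i\in I}z_i$, which is a unit vector.

*Periods.* After discarding fewer than $2R^3$ trials, split $V$ into $2R^3$ consecutive periods of equal size. We process them in order. A period is either skipped or receives a pattern in a new orthogonal subspace. On the trials of a pattern we use

$$z_t=u_t+b_te_*,\qquad g_t=s_te/\gamma,$$

where $e$ is the unit vector of that pattern and the scalars $b_t$ are chosen below.

For $i,t\in V$, let $\chi_i(t)=\kappa_{ti}$ if $t$ lies in a later period than $i$, and let $\chi_i(t)=0$ otherwise. Let $E=\sum_ib_i\chi_i$, summed over the patterns completed so far. We use the inner product of $L^2(V)$ with the uniform probability measure, so that $\|\chi_i\|\le\Lambda$. We will maintain

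$$\|E\|\le R/2.\tag{15}$$

At the start of a period, call a trial $t$ in it *good* if $|E(t)|\le R$. Skip the period if fewer than half of its trials are good. Otherwise, for good $t$, define

$$G(t)=F(t)+E(t)\ge2R,\qquad r_t=\frac{\langle E,\chi_t\rangle}{G(t)}\in[-\Lambda,\Lambda].$$

For at least a fraction $1/(2\Lambda R^2)$ of the good trials, the numbers $r_t$ lie in one interval of length $R^{-2}$. This leaves at least $m/L^{O(1)}\ge m^{1-\epsilon}$ trials, so Lemma 7 gives a pattern $T'$ among them. Put

$$c_t=\sum_{i\in T',\,i<t}\kappa_{ti}\langle u_i,u_t\rangle\qquad(t\in T').$$

Then $\sum_tc_t=0$ and $\sum_t|c_t|\le\Gamma$. Consequently,

$$\Big|\sum_{t\in T'}c_tr_t\Big|\le\Gamma/R^2.\tag{16}$$

In order of time, define

$$d_t=\sum_{i\in T',\,i<t}\kappa_{ti}b_i,\qquad b_t=-\frac{c_t}{G(t)+d_t}.$$

By induction, $|d_t|\le\Lambda\Gamma/R\le R$ and $|b_t|\le|c_t|/R$. For large $m$ we thus have $b_t^2\le\epsilon$, and so $\|z_t\|\le1$. The sum of $\kappa_{ti}\langle z_i,z_t\rangle$ over all earlier trials in use, including those of $I$, is

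$$c_t+b_t\big(F(t)+E(t)+d_t\big)=0.$$

Hence (5) holds at every $t\in T'$.

*Maintaining (15).* We have $|b_t+c_t/G(t)|\le|c_t|\Lambda\Gamma/R^3$ and $|\langle E,\chi_t\rangle|\le R\Lambda/2$. Together with (16), these show that the period increases $\|E\|^2$ by

$$2\sum_{t\in T'}b_t\langle E,\chi_t\rangle+\Big\|\sum_{t\in T'}b_t\chi_t\Big\|^2\le\frac{2\Gamma}{R^2}+\frac{\Lambda^2\Gamma^2}{R^2}+\frac{\Lambda^2\Gamma^2}{R^2}\le\frac{4\Lambda^2\Gamma^2}{R^2}.$$

Over all $2R^3$ periods, the increases total at most $8\Lambda^2\Gamma^2R=R^2/4$. This proves (15) by induction.

*Counting.* The value $E(t)$ does not change once the period of $t$ has begun. Applying (15) to the final $E$ shows that at most a quarter of the trials of $V$ fail to be good. So at most half of the periods are skipped, and the number $J$ of patterns is at least $R^3$.

We have built an episode of norm $B$ with at least $2n\Lambda J$ trials. Its cost is at most

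$$\frac2\gamma\big(144R^2+(\Lambda+1)J\big)=(1+o(1))\frac{2\Lambda J}\gamma.$$

Its rate is therefore at least

$$(1-o(1))\frac{n\gamma}B\ge(1-o(1))\,\frac2{\pi^2}\,\frac{(1-2\gamma^2-2\epsilon)(1-5\epsilon)^2}{1+\gamma^2}\,L^2.$$

Finally, $(1-2\gamma^2)/(1+\gamma^2)=1-3/B^2$. Choosing $\epsilon$ small proves the claim, and with it Theorem 4. ∎
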